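# Log-Concave Multiscale Priors for Poisson Inverse Problems: A Lower Bound for Independent Splits and an Edge-Preserving Closed-Form M-Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nowak and Kolaczyk regularize Poisson inverse problems with a prior under which the splits of a dyadic partition are independent. Independence decouples the M-step of the EM algorithm, and log-concavity of the prior secures global convergence. We show that these two properties together are costly at edges. For direct observations with exposure $T$ in dimension $d$, the MAP estimate under any log-concave prior with independent splits has worst-case squared Hellinger risk at least $cT^{-1/(d+1)}$ over images with one straight edge. A histogram already attains this rate.

We then construct a log-concave prior whose M-step is still exact and in closed form: the maximum likelihood update is divided by a product of clipped Haar contrasts. Its translation-invariant version has the same properties. Both estimates are minimax up to logarithmic factors over bounded intensities of bounded variation, in two settings. One is direct observation of an intensity bounded away from zero. The other is one-dimensional deconvolution and planar tomography with a positive background, in a range of $L^p$ losses.

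**Index Terms:** Poisson processes, inverse problems, EM algorithm, log-concavity, minimax risk

## I. Introduction

A regularizer for photon-limited imaging is usually asked to do three things. It should keep each iteration as cheap as the expectation-maximization (EM) iteration for the unpenalized likelihood [2]. It should leave the log-posterior concave. It should also suppress noise without blurring edges.

The multiscale framework of Nowak and Kolaczyk [1] was designed with all three in view. It describes an intensity by the proportions in which the cells of a dyadic partition divide their mass, and gives these "splits" independent beta priors. The M-step is then explicit, and a condition on the hyperparameters makes the prior log-concave. That paper observes that the condition excludes the $1/f$ priors suited to natural images. It proposes richer split densities and translation invariance as extensions.

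This leaves open whether some other choice of split densities could be both log-concave and sensitive to edges. We prove that none can. We also prove that the obstacle is the independence of the splits, and that the closed-form M-step need not be given up.

First, with direct data, no maximum *a posteriori* (MAP) estimate from a log-concave prior with independent splits has a better worst-case rate than a histogram, even on images with one edge (Theorem 1). The split densities may be arbitrary, and may depend on scale, location and exposure.

Second, we construct a convex multiscale penalty, the *cascade penalty*, whose M-step on $M$ pixels is a formula costing $O(M)$ operations. The geometric mean of this formula over all shifts is again the exact M-step of a convex penalty (Theorem 2). Both EM algorithms converge to a global maximizer for every system matrix (Theorem 3).

Third, the cascade estimates beat the lower bound by a power of the exposure $T$ (Theorem 4). For direct data and intensities bounded above and below, the worst-case squared Hellinger risks compare as follows.

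| Class | Best log-concave prior with independent splits | Cascade penalty, at most (up to logarithms) |
|---|---|---|
| One edge, $d=1$ | $T^{-1/2}$ | $T^{-1}$ |
| Bounded variation, $d=1$ | $T^{-1/2}$ | $T^{-2/3}$ (minimax) |
| Bounded variation, $d\ge2$ | $T^{-1/(d+1)}$ | $T^{-1/d}$ (minimax) |

With a positive background, the estimates are also nearly minimax in a range of $L^p$ losses for one-dimensional deconvolution and planar tomography (Theorem 5).

Section II fixes the model and reviews related work. Section III states the lower bound. Sections IV and V present the new penalty and its algorithm, and Sections VI and VII bound its risk. Section VIII concludes. Proofs are in the appendices.

## II. Problem Formulation

We observe independent counts

$$y_n\sim\mathcal P\big((P\lambda+b)_n\big),\qquad n=0,\dots,N-1.$$

Here $\lambda\ge0$ is an unknown vector of $M$ pixel intensities, $b\ge0$ is a known background, and $P\ge0$ has unit column sums. *Direct data* means $P=I$ and $b=0$, and we then write $x$ for $y$.

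The pixels arise by halving $[0,1)^d$ a total of $J$ times, along coordinates $1,\dots,d$ in cyclic order. Thus $M=2^J$, and we take $J$ to be a multiple of $d$. A node $v$ at level $|v|=j$ is a box of volume $2^{-j}$. If $j<J$, it has a lower child $v0$ and an upper child $v1$. The root is $o$. For a vector $\lambda$, the sum of its entries over $v$ is $\lambda_v$, and the split at $v$ is $\rho_v=\lambda_{v0}/\lambda_v$. Products and quotients of vectors are taken entrywise.

To study risk, let $\lambda_m=T\int_m f$ for a function $f$ on the cube. An estimate $\hat\lambda$ defines the function $\hat f$ equal to $M\hat\lambda_m/T$ on pixel $m$. Write $H^2(f,g)=\|\sqrt f-\sqrt g\|_2^2$. For fixed $B\ge2$ we use three nested classes.

- $\mathcal F$ consists of the functions $0\le f\le B$ whose periodic extension satisfies $\|f(\cdot+z)-f\|_1\le B|z|$ for all $z$. This is a ball of bounded variation.
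- $\mathcal F_1$ consists of the $f\in\mathcal F$ with $f\ge1$.
- $\mathcal S$ consists of the single edges $1+\mathbf 1\{t_1<a\}$ and $1+\mathbf 1\{t_1\ge a\}$, for $0\le a\le1$.

Positive constants $c,C$ may change from line to line and do not depend on $T$ or $f$.

### A. MAP Estimation and the EM Algorithm

For a penalty, or negative log-prior, $R$, the log-posterior is

$$\ell(\lambda)=\sum_n y_n\log(P\lambda+b)_n-G(\lambda),\qquad G(\lambda)=\lambda_o+R(\lambda).\tag{1}$$

It is concave for all data exactly when $R$ is convex. The E-step computes the expected emission counts

$$x_m(\lambda)=\lambda_m\sum_n\frac{y_np_{n,m}}{(P\lambda+b)_n}.\tag{2}$$

Given these counts $x$, the M-step maximizes

$$\sum_m x_m\log\lambda_m-G(\lambda)\quad\text{over }\lambda\ge0.\tag{3}$$

### B. Existing Methods

Penalizing the number of uneven splits gives a fast solution of (3) and nearly minimax risk for direct data [3]. Such penalties are not convex, and in inverse problems only local convergence is guaranteed [4]. Total variation and wavelet $\ell_1$ penalties are convex and preserve edges [4], [5], but (3) then needs an inner optimization. Surrogate methods [6] obtain explicit updates by replacing (3) with a minorant.

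Modrzyk, Bretin and Maxim [7] recently proved an $O(1/k)$ rate for the iteration (2)–(3) with convex penalties. Their closed-form M-steps are for separable penalties, and their total variation step is iterative. The nonlinearly smoothed EM algorithm [8] is explicit and has a concave objective, but uses one bandwidth throughout the image.

The suboptimality of linear estimators over bounded variation is classical [9], and some priors are known not to adapt spatially [10]. The estimators in Theorem 1 can be highly nonlinear, so a different argument is needed. Rates for Poisson inverse problems are known for wavelet-Galerkin estimators [11] and for penalized likelihood under source conditions [12]. Under Gaussian noise, convex wavelet and total variation methods are nearly minimax [13], [14]. The minimax exponents below are the usual ones. What is new is that they are reached by a concave log-posterior with an exact closed-form M-step.

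## III. A Lower Bound for Independent Splits: Direct Data

A *convex split penalty* is a family of proper lower semicontinuous functions $\pi_v:(0,1)\to(-\infty,\infty]$, one for each internal node, such that

$$\lambda\mapsto\sum_v\pi_v(\rho_v)\quad\text{is convex on }\{\lambda>0:\lambda_o=1\}.\tag{4}$$

Since $\lambda$ is affine in each single split, every $\pi_v$ is convex. We extend it to $[0,1]$ by taking limits. An *associated estimate* is any $\hat\lambda$ synthesized from an arbitrary total $\hat\lambda_o\ge0$ and splits

$$\hat\rho_v\in\arg\max_{0\le\rho\le1}\ \big\{x_{v0}\log\rho+x_{v1}\log(1-\rho)-\pi_v(\rho)\big\}.\tag{5}$$

This covers every prior under which the total and the splits are independent and the density of $\lambda$ is log-concave. Indeed, the Jacobian of $(\lambda_o,\rho)\mapsto\lambda$ is the product of $\lambda_v$ over internal nodes [1, eq. (30)]. Its logarithm is concave, and on the simplex it is a sum of functions of single splits. Hence (4) holds whether the posterior mode is taken in $\lambda$ or in $(\lambda_o,\rho)$.

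**Theorem 1** *For each $d$ there are $c>0$ and $T_0$ such that, for all $T\ge T_0$, all $M$, and every estimate associated with a convex split penalty and computed from direct data,*

$$\sup_{f\in\mathcal S}E\,H^2(\hat f,f)\ge c\,T^{-1/(d+1)}.$$

*Conversely, the histogram ($\pi_v=0$, $\hat\lambda_o=x_o$) with $M\asymp T^{d/(d+1)}$ has risk at most $CT^{-1/(d+1)}$ on all of $\mathcal F$.*

The mechanism is as follows. When two images are averaged, their splits are averaged with weights proportional to local mass. These weights need not be equal, so a steep $\pi_v$ is not convex as a function of $\lambda$. Suppressing noise while allowing edges forces most $\pi_v$ at a fine level to be steep and finite. Their defects of convexity add up, and the penalty at the root must absorb them. That penalty then biases the coarsest split. Rescaling the estimate does not help, since $\hat\lambda_o$ is arbitrary.

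## IV. A Multiscale Penalty Based on Cascades

### A. Construction

We use the multiplicative tree structure to describe the *ratio* of data to estimate. Fix thresholds $\tau_0,\dots,\tau_{J-1}\in[0,1)$ and write $\tau_v=\tau_{|v|}$. For parameters $|\theta_v|\le\tau_v$, define the cascade

$$u_m[\theta]=\prod_{v\ni m}(1\pm\theta_v).\tag{6}$$

The product runs over the internal nodes containing $m$, with the plus sign when $m$ lies in $v0$. Set $G(\lambda)=\max_\theta\langle u[\theta],\lambda\rangle$. All factors in (6) are positive, so backward induction gives $G=G_o$, where $G_m=\lambda_m$ at the pixels and

$$G_v=G_{v0}+G_{v1}+\tau_v\,|G_{v0}-G_{v1}|.\tag{7}$$

To include translation invariance, let $\Sigma$ be either the single tree or the family of its $M$ cyclic shifts by whole pixels. A superscript $s$ refers to tree $s\in\Sigma$, and $\operatorname{av}_s$ is the average over $\Sigma$. The *cascade penalty* is $R(\lambda)=G(\lambda)-\lambda_o$, where now

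$$G(\lambda)=\max_{(\theta^s)_{s\in\Sigma}}\Big\langle\prod_s u^s[\theta^s]^{1/|\Sigma|},\ \lambda\Big\rangle.\tag{8}$$

As a maximum of linear functions, $G$ is convex. Taking $\theta=0$, and separately using the arithmetic-geometric mean inequality, gives

$$0\le R\le\operatorname{av}_sR^s,\qquad R^s=G^s-\lambda_o.\tag{9}$$

In particular, $R$ vanishes on constant images, and $e^{-R}$ is an improper log-concave prior. Each $R^s$ is comparable to a weighted $\ell_1$ norm of Haar coefficients.

**Lemma 1** *If $\sum_j\tau_j\le1/2$, then $\frac12N^s\le R^s\le2N^s$, where $N^s(\lambda)=\sum_v\tau_v|\lambda_{v0}-\lambda_{v1}|$ and the sum is over tree $s$.*

### B. The EM Algorithm

For $x\ge0$, define the empirical contrasts and their clipped values by

$$c_v=\frac{x_{v0}-x_{v1}}{x_v},\qquad\theta_v(x)=\max\{-\tau_v,\min\{c_v,\tau_v\}\},$$

with $c_v=0$ if $x_v=0$. Put

$$S^s(x)=\frac{x}{u^s[\theta^s(x)]},\qquad S(x)=\prod_sS^s(x)^{1/|\Sigma|}.\tag{10}$$

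**Theorem 2** *For the cascade penalty and every $x\ge0$, the unique maximizer of (3) is $S(x)$, and $G(S(x))=x_o$. It can be computed in $O(M)$ operations for one tree and $O(M\log M)$ operations for all shifts.*

The algorithm is therefore as follows.

**E-Step:** Compute $x^{(k)}=x(\lambda^{(k)})$ from (2).

**M-Step:** Set $\lambda^{(k+1)}=S(x^{(k)})$.

For a single tree, note that $x_m=(x_o/M)\prod_{v\ni m}(1\pm c_v)$. Division by the clipped cascade cancels each small contrast exactly and shrinks each large one. This is a multiplicative form of soft thresholding. A surviving contrast slightly lowers the mass of its cell, so coarse sums of the estimate depend on fine-scale data. Equation (5) does not allow that dependence.

Several ingredients have antecedents in other fields. Optimization over nested homogeneous functions such as (7) separates node by node, as is exploited for nested production functions and $L_p$-nested densities [15], [16]. The factorization of $x$ into $S(x)$ and a cascade is an instance of Lozanovskii's factorization [17]. Its behavior under geometric means reflects Calderón's product of lattices [18]. Averaging over shifts is due to Coifman and Donoho [19].

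## V. Convergence of the Cascade EM Algorithm

Write $|y|=\sum_ny_n$.

**Theorem 3** *Let $\ell$ be given by (1) with the cascade penalty, for any nonnegative $P$ and $b$. Suppose that $M\ge4$, $|y|>0$ and $\ell\not\equiv-\infty$. Started from $\lambda_m^{(0)}=|y|/M$, the iterates converge to a global maximizer of $\ell$, and*

$$\max\ell-\ell(\lambda^{(k)})\le\frac{|y|\log M}{k+1}.$$

*Every maximizer $\hat\lambda$ satisfies $\hat\lambda=S(x(\hat\lambda))$.*

The bound involves neither $P$ nor the thresholds. The order $1/k$ is known for exact M-steps [7], and our proof uses the three- and four-point inequalities of Csiszár and Tusnády [20]. We include it because $R$ is neither smooth nor strictly convex, and because a background is present.

## VI. Hyperparameter Selection

For direct data, we set each threshold just above the noise level of its contrast. Write $\eta=(\log T)/T$.

**Theorem 4** *Let $\tau_j=10\sqrt{2^j\eta}$, and let $M$ be the largest power of $2^d$ with $10\sqrt{M\eta}\le1/(4B)$. For direct data, either choice of $\Sigma$, and all large $T$, the MAP estimate $S(x)$ satisfies*

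$$\sup_{f\in\mathcal F_1}E\,H^2(\hat f,f)\le C\begin{cases}\eta^{2/3},&d=1,\\ \eta^{1/2}\log^2T,&d=2,\\ \eta^{1/d},&d\ge3.\end{cases}$$

*For $d=1$, the same estimate has risk at most $C\eta\log^2T$ on $\mathcal S$.*

No estimator has worst-case risk on $\mathcal F_1$ of smaller order than $T^{-2/3}$ for $d=1$, or $T^{-1/d}$ for $d\ge2$ (see the end of Appendix C).

These thresholds increase toward fine scales. The concavity condition of [1] requires the beta weights to increase toward coarse scales. The cascade penalty is convex for all thresholds in $[0,1)$.

## VII. Applications

We consider idealized versions of the two applications in [1], spectral deblurring and emission tomography.

The data form a Poisson process $Y$ with intensity $T(Kf+b)$ with respect to a measure $\nu$ on the detector space. The operator $K$ is linear and positive, and $\int Kg\,d\nu=\int g$. If $f_\lambda$ is the pixel function of $\lambda$, the log-posterior is $\int\log(Kf_\lambda+b)\,dY-G(\lambda)$. This has the form (1), with one row for each detected event, so Theorem 3 applies.

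Let $d\in\{1,2\}$ and $\beta>0$. We make two assumptions.

**(A1)** The mass of $\nu$ is at most $B$, and $1/B\le b\le B$. For every box $Q\subset[0,1]^d$ with sides at most $r$, $\|K\mathbf 1_Q\|_\infty\le Br^{d-1}$.

**(A2)** For $g\in L^2([0,1]^d)$, extended by zero,

$$B^{-1}\|g\|_{H^{-\beta}(\mathbb R^d)}\le\|Kg\|_{L^2(\nu)}\le B\|g\|_{H^{-\beta}(\mathbb R^d)}.$$

For $d=1$ and suitable $B$, the conditions on $K$ hold for convolution with a compactly supported density whose Fourier transform has modulus of order $(1+|\omega|)^{-\beta}$. Convolution powers of a truncated exponential are examples. For $d=2$, they hold for the Radon transform with $\beta=1/2$. In that case (A2) is [21, Theorem II.5.1].

**Theorem 5** *Assume (A1) and (A2). Let $h$ be the largest power of $1/2$ not exceeding $(T\log T)^{-1/(2\beta+2+d)}$. Put $\alpha=Ah^{-d}/T$ and $\tau_j=\alpha2^{j/d}$, where $A=A(B,\beta)$ is sufficiently large. Let $M$ be the largest power of $2^d$ with $\alpha M^{1/d}\le1/5$. Then, for either choice of $\Sigma$, all $1\le p<(2\beta+2)/(2\beta+1)$ and all large $T$, every MAP estimate satisfies*

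$$\sup_{f\in\mathcal F}E\|\hat f-f\|_p\le C\,T^{-1/(2\beta+2+d)}\log^{3/2}T.$$

*No estimator has worst-case risk below $cT^{-1/(2\beta+2+d)}$.*

For tomography, this gives the rate $T^{-1/5}$, up to the logarithm, in every $L^p$ with $p<3/2$.

## VIII. Conclusions and Extensions

Within the independent-split framework, log-concavity limits MAP estimation to the histogram rate. The cascade penalty removes that limit while keeping nonnegativity, concavity and an explicit M-step. It also gives a translation-invariant algorithm that maximizes a single concave objective.

The results have some limits. Theorem 1 concerns direct data and posterior modes, and says nothing about posterior means or ill-posed operators. Theorem 5 needs a positive background and thresholds tuned to $\beta$. The logarithmic factors have not been optimized, and we have not assessed finite-sample performance numerically.

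## Appendix A: The Lower Bound

**Lemma 2** *Let $\phi$ be continuous and convex on $[a,a+w]$, with all chord slopes at least $\sigma>0$. Then there are $p<q$ in this interval with*

$$\phi\big(\tfrac25p+\tfrac35q\big)\ge\tfrac12\phi(p)+\tfrac12\phi(q)+\frac{\sigma w}{125}.$$

*Proof of Lemma 2:* Let $\Delta=\sigma w/10$. Define $p_0=a<p_1<\cdots$ by $\phi(p_i)=\phi(a)+i\Delta$, for as long as such points exist in the interval. Each gap $g_i=p_{i+1}-p_i$ is at most $w/10$, and so is the piece left over at the right end.

If every gap after the first were less than $4/5$ of its predecessor, the total length would be at most $5w/10+w/10<w$. Hence $g_{i+1}\ge\frac45g_i$ for some $i$.

Take $p=p_i$ and $q=p_{i+2}$. Then $\frac12\phi(p)+\frac12\phi(q)=\phi(p_{i+1})$, and

$$\tfrac25p+\tfrac35q=p_{i+1}-\tfrac25g_i+\tfrac35g_{i+1}\ge p_{i+1}+\tfrac2{25}g_i.$$

To the right of $p_{i+1}$, slopes are at least $\Delta/g_i$. The excess is therefore at least $2\Delta/25=\sigma w/125$. □

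*Proof of Theorem 1:* Let $h$ be the power of $1/2$ in $[T^{-1/(d+1)},2T^{-1/(d+1)})$. Let $2^j=h^{-d}$ and $\kappa=T2^{-j}$. Then $1/\kappa\le h$ and $1/\kappa\asymp T^{-1/(d+1)}$.

If $J\le j$, the pixels have side at least $h$. An edge through the middle of a layer of pixels then forces a loss of at least $ch$ on every pixelwise constant estimate. So assume $J>j$. Suppose, for a contradiction, that the risk is at most $\epsilon/\kappa$ throughout $\mathcal S$, where $\epsilon=10^{-10}$.

We use two facts. First, for $f\in\mathcal S$ and every level $i<J$,

$$H^2(\hat f,f)\ge2^{-i}\sum_{|v|=i}(\hat\rho_v-\rho_v)^2.\tag{11}$$

To see this, write $\rho_v=\sin^2\vartheta$ and $\hat\rho_v=\sin^2\hat\vartheta$, with angles in $[0,\pi/2]$. By Cauchy–Schwarz, the loss on $v$ is at least the squared distance between the vector $\big((\int_{v0}f)^{1/2},(\int_{v1}f)^{1/2}\big)$ and its analogue for $\hat f$. This is at least $\sin^2(\hat\vartheta-\vartheta)\int_vf$. Since $|\hat\rho_v-\rho_v|\le|\sin(\hat\vartheta-\vartheta)|$ and $\int_vf\ge2^{-i}$, (11) follows.

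Second, whenever $0<\hat\rho_v<1$, optimality in (5) gives

$$\frac{x_{v0}-x_v\hat\rho_v}{\hat\rho_v(1-\hat\rho_v)}\in\partial\pi_v(\hat\rho_v).\tag{12}$$

*Step 1: most level-$j$ penalties are finite on $[2/5,3/5]$.* The level-$j$ nodes are cubes of side $h$, split along the first coordinate. They form slabs of $2^jh$ nodes with a common range of $t_1$. The two functions in $\mathcal S$ with an edge through the middle of a slab give all its nodes the split $2/3$ and $1/3$, respectively.

If $\pi_v$ is not finite on $[2/5,3/5]$, its domain misses $[0,2/5]$ or $[3/5,1]$. For one of the two functions, $|\hat\rho_v-\rho_v|\ge1/15$ then holds surely. By (11), such nodes make up at most a fraction $450\epsilon/(\kappa h)\le450\epsilon$ of each slab.

*Step 2: most level-$j$ penalties are steep.* Call $v$ steep if $\pi_v$ has a subgradient of at least $\sqrt\kappa$ at some point not exceeding $0.55$. Take $f\equiv1$. By the central limit theorem, the event

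$$x_{v0}-x_{v1}\ge\sqrt\kappa,\qquad x_v\le2\kappa$$

has probability at least $1/10$ for large $T$.

If on this event $|\hat\rho_v-\frac12|\le1/(8\sqrt\kappa)$, then the left side of (12) is at least $4(\sqrt\kappa/2-\sqrt\kappa/4)=\sqrt\kappa$, so $v$ is steep. A node that is not steep therefore has $E(\hat\rho_v-\frac12)^2\ge1/(640\kappa)$. By (11), the fraction of such nodes is at most $640\epsilon$.

Consequently, the child $o0$ of the root contains a set $V$ of at least $2^j/4$ level-$j$ nodes with both properties. For each $v\in V$, Lemma 2 on $[0.55,0.6]$ gives points $p_v,q_v$ with

$$\pi_v\big(\tfrac25p_v+\tfrac35q_v\big)\ge\tfrac12\pi_v(p_v)+\tfrac12\pi_v(q_v)+\frac{\sqrt\kappa}{2500}.\tag{13}$$

*Step 3: the root penalty has small slopes.* Take $f=1+\mathbf 1\{t_1<1/2\}$. Then $\rho_o=2/3$, $Ex_o=3T/2$, and $x_{o0}-\frac23x_o$ has mean zero and variance $T/3$. By (11) and Markov's inequality, with probability at least $1-\frac14-\frac1{12}-\frac14>0$,

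$$|\hat\rho_o-\tfrac23|\le2\sqrt{\epsilon/\kappa},\qquad|x_{o0}-\tfrac23x_o|\le2\sqrt T,\qquad x_o\le6T.$$

On this event $\hat\rho_o\ge3/5$ and $\hat\rho_o(1-\hat\rho_o)\ge1/6$. By (12), $\pi_o$ has a subgradient at $\hat\rho_o$ of absolute value at most

$$L=12\sqrt T+72\,T\sqrt{\epsilon/\kappa}.$$

The mirror image of $f$ gives such a subgradient at a point not exceeding $2/5$. By convexity, $\pi_o$ is finite and $L$-Lipschitz on $[2/5,3/5]$.

*Step 4: convexity fails.* Let $\lambda'$ have total one, root split $2/5$, and splits $p_v$ on $V$. Let $\lambda''$ have total one, root split $3/5$, and splits $q_v$ on $V$. At every other node, give both vectors the same split in $(0,1)$, chosen where $\pi_v$ is finite.

Each split of $(\lambda'+\lambda'')/2$ is the average of the two corresponding splits, with weights proportional to $\lambda'_v$ and $\lambda''_v$. For $v\in V$ these weights are in the ratio $2:3$. So the midpoint has root split $1/2$, splits $\frac25p_v+\frac35q_v$ on $V$, and the common splits elsewhere. Now (4) and (13) give

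$$\frac{2^j}4\cdot\frac{\sqrt\kappa}{2500}\le\tfrac12\pi_o(\tfrac25)+\tfrac12\pi_o(\tfrac35)-\pi_o(\tfrac12)\le\frac L{10}.$$

Dividing by $2^j\sqrt\kappa=T/\sqrt\kappa$ yields $10^{-4}\le1.2\cdot2^{-j/2}+7.2\cdot10^{-5}$. This is false for large $T$, which proves the lower bound.

For the converse, let $f^\circ$ be the pixelwise average of $f$. The definition of $\mathcal F$ gives

$$H^2(f^\circ,f)\le\|f^\circ-f\|_1\le CM^{-1/d}.\tag{14}$$

Also $E(\sqrt{x_m}-\sqrt{\lambda_m})^2\le1$. The histogram therefore has risk at most $2M/T+CM^{-1/d}$. □

## Appendix B: The M-Step and Convergence

*Proof of Lemma 1:* Put $R_v=G_v-\lambda_v\ge0$. By (7),

$$R_v=R_{v0}+R_{v1}+\tau_v|\lambda_{v0}-\lambda_{v1}+R_{v0}-R_{v1}|.$$

Thus $R_v-\tau_v|\lambda_{v0}-\lambda_{v1}|$ lies between $(1-\tau_v)(R_{v0}+R_{v1})$ and $(1+\tau_v)(R_{v0}+R_{v1})$. Iterate, using $\prod_j(1-\tau_j)\ge1/2$ and $\prod_j(1+\tau_j)\le2$. □

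*Proof of Theorem 2:* First take one tree, and let $\theta=\theta(x)$. Let $U_v$ be the product of the factors in (6) contributed by the strict ancestors of $v$. We claim that $G_v=x_v/U_v$ at the point $S(x)$.

This holds at the pixels. If it holds at both children of $v$, then

$$G_{v0}=\frac{x_{v0}}{U_v(1+\theta_v)},\qquad G_{v1}=\frac{x_{v1}}{U_v(1-\theta_v)}.$$

The difference $G_{v0}-G_{v1}$ has the sign of $x_v(c_v-\theta_v)$. It can be positive only if $\theta_v=\tau_v$, and negative only if $\theta_v=-\tau_v$. Hence $\tau_v|G_{v0}-G_{v1}|=\theta_v(G_{v0}-G_{v1})$, and (7) gives $G_v=x_v/U_v$. This proves the claim, so $G^s(S^s(x))=x_o$ for every tree.

For general $\Sigma$ and any admissible $(\theta^s)$, Hölder's inequality gives

$$\Big\langle\prod_su^s[\theta^s]^{1/|\Sigma|},S(x)\Big\rangle\le\prod_s\big\langle u^s[\theta^s],S^s(x)\big\rangle^{1/|\Sigma|}\le x_o.$$

Equality holds for $u(x)=\prod_su^s[\theta^s(x)]^{1/|\Sigma|}$. We have thus shown that

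$$x=u(x)S(x),\qquad G(S(x))=x_o,\qquad\langle u(x),\lambda\rangle\le G(\lambda)\ \text{ for all }\lambda\ge0.\tag{15}$$

So the objective in (3) is at most $\sum_m(x_m\log\lambda_m-u_m(x)\lambda_m)$, with equality at $S(x)$. Since $u(x)>0$, this upper bound has the unique maximizer $S(x)$.

One tree needs an upward pass of sums and a downward pass of products. For all shifts, the nodes at level $j$ are the $M$ translates of one box, and each of their sums takes one addition. The contribution of level $j$ to $\log u_m(x)$ is an average of $\log(1\pm\theta_v)$ over the translates containing $m$. Moving sums compute these averages in $O(M)$ operations per level. □

*Proof of Theorem 3:* Discard the rows with $y_n=0$. A pixel whose column is then zero has $x_m(\lambda)=0$ for every $\lambda$, and all other pixels stay positive along the iteration. Logarithmic terms with zero weight are omitted below.

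The function $\ell$ is upper semicontinuous and $G\ge\lambda_o$, so a maximizer $\lambda$ exists. By the usual EM inequality, each step increases $\ell$ by at least the increase in (3). Uniqueness in Theorem 2 then shows that $\lambda=S(x)$, where $x=x(\lambda)$. In particular, $G(\lambda)=x_o\le|y|$.

Let $D(x\|x')=\sum_m[x_m\log(x_m/x'_m)-x_m+x'_m]$, and define

$$V_k=\sum_mx_m\log\frac{\lambda_m}{\lambda_m^{(k)}}-G(\lambda)+G(\lambda^{(k)}).$$

Treat the background as an extra pixel of fixed intensity one. Let $z_{n,m}=y_np_{n,m}\lambda_m/(P\lambda+b)_n$, and define $z^{(k)}$ likewise from $\lambda^{(k)}$. Both arrays sum to $|y|$, and expanding gives $D(z\|z^{(k)})=V_k-\ell(\lambda)+\ell(\lambda^{(k)})$. The log-sum inequality, after dropping the nonnegative background term, yields

$$V_k\ge\ell(\lambda)-\ell(\lambda^{(k)})+D(x\|x^{(k)})\ge0.\tag{16}$$

Next let $u=u(x^{(k)})$. By (15),

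$$D(x\|x^{(k)})-V_{k+1}=D(x\|u\lambda)+G(\lambda)-\langle u,\lambda\rangle\ge0.\tag{17}$$

Hence $V_k-V_{k+1}\ge\ell(\lambda)-\ell(\lambda^{(k)})$. Summing, and using the monotonicity of EM, gives $(k+1)\big(\ell(\lambda)-\ell(\lambda^{(k)})\big)\le V_0$. Since $\lambda_m\le|y|$ and $G(\lambda^{(0)})=|y|$,

$$V_0\le x_o\log M+|y|-x_o\le|y|\log M.$$

The iterates are bounded, and by this estimate each limit point is a maximizer. Take $\lambda$ above to be such a limit point. Then $V_k$ is nonincreasing and tends to zero along a subsequence, so $V_k\to0$. By (16), $x^{(k)}\to x$.

Finally, $S$ is continuous, because $u_m(\cdot)$ is continuous where $x_m>0$ and is bounded away from zero everywhere. Thus $\lambda^{(k+1)}\to S(x)=\lambda$. □

## Appendix C: Risk Analysis

In this appendix $\lambda$ is the true pixel intensity. The two children of a level-$j$ node differ by a translation of length at most $2^{-j/d}$. So for $f\in\mathcal F$ and every tree in $\Sigma$,

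$$\sum_{|v|=j}|\lambda_{v0}-\lambda_{v1}|\le BT2^{-j/d}.\tag{18}$$

*Proof of Theorem 4:* For $\delta\le1$, the Poisson tail bound gives $\Pr(|x_v/\lambda_v-1|>\delta)\le2e^{-\delta^2\lambda_v/3}$. Here $\lambda_v\ge T2^{-|v|}$, and the trees have at most $2T^2$ nodes in all. So, except on an event of probability at most $4T^{-2}$,

$$|x_v/\lambda_v-1|\le3.5\sqrt{2^{|v|}\eta}\quad\text{for all nodes }v.\tag{19}$$

Since $H^2(\hat f,f)\le x_o/T+B$, the exceptional event contributes $O(1/T)$ to the risk, by Cauchy–Schwarz. Assume (19) from now on.

Let $\gamma_v=(\lambda_{v0}-\lambda_{v1})/\lambda_v$. The children of $v$ have relative errors at most $\delta=\tau_v/2$, so $|c_v-\gamma_v|\le\delta/(1-\delta)\le\tau_v$. For each tree,

$$\frac{S^s_m(x)}{\lambda_m}=\frac{x_o}{\lambda_o}\prod_{v\ni m}\frac{1\pm c_v}{(1\pm\theta_v)(1\pm\gamma_v)}.\tag{20}$$

In each factor, the numerator minus the denominator is $\pm(c_v-\theta_v-\gamma_v)-\theta_v\gamma_v$. The number $c_v-\theta_v$ is the soft-thresholded value of $c_v$. It therefore lies between $0$ and $\gamma_v$, and within $2\tau_v$ of $\gamma_v$. So the difference is at most $3\min(|\gamma_v|,\tau_v)$ in absolute value.

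Since $1\pm\gamma_v\ge1/B$ and $\tau_v\le1/(4B)$, both numerator and denominator are at least $1/(2B)$. The logarithm of the factor is thus at most $6B\min(|\gamma_v|,\tau_v)$ in absolute value.

Now $\log(\hat f/f^\circ)$ is the average over $s$ of the logarithm of (20). It is uniformly bounded, because $\sum_j\tau_j\le C$. The triangle inequality gives

$$H(\hat f,f^\circ)\le C\|\log(\hat f/f^\circ)\|_2\le C\sqrt\eta+C\operatorname{av}_s\sum_{j<J}E_j^s,$$

where $(E_j^s)^2=2^{-j}\sum_{|v|=j}\min(\gamma_v^2,\tau_j^2)$. By (18),

$$(E_j^s)^2\le\min\big(\tau_j^2,\ B\tau_j2^{-j/d}\big).$$

For $d=1$, this bound peaks at order $\eta^{2/3}$ and decays geometrically on both sides. For $d=2$, it is at most $C\eta^{1/2}$ at each of $O(\log T)$ levels. For $d\ge3$, its second term grows geometrically to order $\eta^{1/d}$ at level $J$.

If $d=1$ and $f\in\mathcal S$, at most two nodes per level have $\gamma_v\ne0$, so $(E_j^s)^2\le200\eta$. Summing over levels and adding (14) proves all four bounds. □

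*Proof of Theorem 5:* The stated choices give $\sum_j\tau_j\le1/2$, $M\le T^2$, $M^{-1/d}\le10\alpha$, and

$$h^{\beta+1-d/2}\sqrt\eta+\eta\le Ch^{-d}/T,\qquad h^{-d}/T\le Ch^{2\beta+2}\log T.\tag{21}$$

We use a dictionary of at most $M^2$ atoms $\psi_a$. Each internal node $v$ of each tree contributes $2^{|v|}(\mathbf 1_{v0}-\mathbf 1_{v1})$, with weight $\tau_a=\tau_v$. Each pixel contributes $M\mathbf 1_m$, with level $J$ and weight $\tau_a=1$. An atom of level $j$ thus has $2^{j/d}\le\tau_a/\alpha$. Let $|Y|$ be the total count. Three lemmas lead to the result.

**Lemma 3** *One can write $T\hat f=\xi_0+\sum_a\xi_a\psi_a$, where $0\le\xi_0\le|Y|$ and $\sum_a\tau_a|\xi_a|\le2R(\hat\lambda)$. Moreover, $G(\hat\lambda)\le|Y|$.*

*Proof of Lemma 3:* If $|Y|=0$, then $\hat\lambda=0$. Otherwise Theorem 3 gives $\hat\lambda=S(x)$ with $x_o\le|Y|$. Put $\lambda^s=S^s(x)$ and $r=\operatorname{av}_s\lambda^s-\hat\lambda\ge0$. Since $G(\hat\lambda)=G^s(\lambda^s)=x_o$,

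$$R(\hat\lambda)=\operatorname{av}_sR^s(\lambda^s)+r_o.$$

Expand each $\lambda^s$ in the Haar atoms of its own tree, where its coefficients are $\lambda^s_{v0}-\lambda^s_{v1}$ and its constant term is $\lambda^s_o$. Expand $r$ in pixel atoms, and apply Lemma 1. □

Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on the grid of side $h$. Its rank is at most $Ch^{-d}$. Put $e_a=K(\psi_a-\Pi\psi_a)$.

**Lemma 4** *We have $\|e_a\|_2\sqrt\eta+\|e_a\|_\infty\eta\le C\tau_a/A$, with $C$ independent of $A$.*

*Proof of Lemma 4:* An atom of level $j$ is a sum of boundedly many terms $\pm2^j\mathbf 1_Q$, where $Q$ is a box with sides at most $r=2^{1-j/d}$. Let $g=\mathbf 1_Q-\Pi\mathbf 1_Q$.

If $d=1$, then $g$ is bounded and supported on at most two grid cells. If $d=2$, then $\|g\|_2\le r$. In both cases $\|g\|_2\le Cr^{d-1}h^{1-d/2}$. The standard approximation bound $\|\phi-\Pi\phi\|_{L^2([0,1]^d)}\le Ch^\beta\|\phi\|_{H^\beta}$, duality and (A2) give $\|Kg\|_2\le Ch^\beta\|g\|_2$.

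Next, $\Pi\mathbf 1_Q$ is bounded by $C\min\{1,(r/h)^d\}$ and supported in a box with sides at most $r+2h$. Positivity of $K$ and (A1) give $\|Kg\|_\infty\le Cr^{d-1}$.

Since $2^jr^{d-1}\le C\tau_a/\alpha$, the claim follows from (21). □

Put $q=Kf^\circ+b$ and $\hat q=K\hat f+b$. Both $q$ and $Kf+b$ lie between positive constants.

**Lemma 5** *If $A$ is large enough, then $E\big[TH^2(\hat q,q)+R(\hat\lambda)\big]\le Ch^{-d}\log T$.*

The proof combines three known devices: the midpoint argument for convex models [22], random rounding of $\ell_1$-penalized likelihoods [23], and removal of a low-dimensional subspace [24].

*Proof of Lemma 5:* Choose a $C^2$ function $\varphi$ on $\mathbb R$ that equals $\frac12\log\frac{1+t}2$ for $t\ge0$ and is constant for $t\le-1$. Both $\varphi$ and $e^\varphi$ have bounded second derivatives. For bounded $g$, let

$$Z(g)=\int\varphi(g/q)\,dY-T\int\big(e^{\varphi(g/q)}-1\big)q\,d\nu.$$

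If $E_\circ$ denotes expectation under intensity $Tq$, the exponential formula for Poisson processes gives $E_\circ e^{Z(g)}=1$ for each fixed $g$.

*A lower bound on $Z(\hat q)$.* Let $\mathcal L(g)=\int\log g\,dY-T\int g\,d\nu$ and $\bar q=(\hat q+q)/2$. Direct calculation gives

$$2Z(\hat q)=\mathcal L(\bar q)-\mathcal L(q)+TH^2(\bar q,q).$$

Concavity of $\mathcal L$ and optimality of $\hat\lambda$ give $\mathcal L(\bar q)-\mathcal L(q)\ge\frac12(R(\hat\lambda)-R(\lambda))$. Also $H^2(\bar q,q)\ge H^2(\hat q,q)/16$. Therefore

$$R(\hat\lambda)+\tfrac18TH^2(\hat q,q)\le R(\lambda)+4Z(\hat q).\tag{22}$$

*A countable family.* Let $(w_l)$ be an orthonormal basis of the range of $K\Pi$. By Lemma 3,

$$\hat q=b+T^{-1/2}\sum_lz_lw_l+T^{-1}\sum_a\xi_ae_a,\tag{23}$$

where $\|z\|_2=\sqrt T\,\|K\Pi\hat f\|_2\le CT^2|Y|$.

Put $\Delta_a=128(\log T)/\tau_a$. Consider all functions $\tilde q$ of the form (23) with coefficients $\tilde z_l\in\mathbb Z$ and $\tilde\xi_a\in\Delta_a\mathbb Z$. Give each coefficient vector the cost

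$$\Lambda=2\sum_l\log(3+|\tilde z_l|)+4\log T\sum_a|\tilde\xi_a|/\Delta_a.$$

There are at most $T^4$ atoms, and $\sum_{i\in\mathbb Z}(3+|i|)^{-2}<1$, so $\sum e^{-\Lambda}\le e^4$. Hence $X=\max\{0,\sup(Z(\tilde q)-\Lambda)\}$ satisfies $E_\circ e^X\le1+e^4$.

By (A2) and (14), the Kullback–Leibler divergence of the true law from the law with intensity $Tq$ is at most

$$CT\|K(f-f^\circ)\|_2^2\le CTM^{-1/d}\le CAh^{-d}.\tag{24}$$

The entropy inequality $EX\le\mathrm{KL}+\log E_\circ e^X$ now gives $EX\le CAh^{-d}$.

*Rounding.* For $0\le g\le\sigma$, the exponential formula and $e^t-1\le2t$ on $[0,1]$ show that

$$\int g\,dY\le2E\int g\,dY+6\sigma\log T$$

with probability at least $1-T^{-6}$. Apply this to each $e_a^2$ and use Lemma 4. On an event $\Omega$ of probability at least $1-T^{-2}$,

$$\int e_a^2\,(dY+T\,d\nu)\le\frac{CT^2\tau_a^2}{A^2\log T}\quad\text{for all }a.\tag{25}$$

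Given $Y$, round the coefficients in (23) independently and without bias to adjacent grid points. Write $\tilde E$ for expectation over the rounding. Then $\tilde E\tilde q=\hat q$, and pointwise

$$\operatorname{Var}\tilde q\le T^{-1}\sum_lw_l^2+T^{-2}\sum_a\Delta_a|\xi_a|e_a^2.$$

Rounding preserves the expected absolute value of each coefficient. By Jensen's inequality and Lemma 3,

$$\tilde E\Lambda\le Ch^{-d}\log(3+CT^2|Y|)+R(\hat\lambda)/16.$$

Taylor's theorem and (25) give, on $\Omega$,

$$Z(\hat q)\le\tilde EZ(\tilde q)+C\int\operatorname{Var}\tilde q\,(dY+T\,d\nu)\le X+\tilde E\Lambda+CW+CA^{-2}R(\hat\lambda).$$

Here $W=T^{-1}\int\sum_lw_l^2\,(dY+T\,d\nu)$ has mean at most $Ch^{-d}$, and $C$ does not depend on $A$.

*Conclusion.* Fix $A$ so large that $CA^{-2}\le1/16$. The terms in $R(\hat\lambda)$ on the right of (22) then total at most $R(\hat\lambda)/2$, and can be moved to the left. By (9), Lemma 1 and (18), $R(\lambda)\le2BT\alpha J\le Ch^{-d}\log T$. Taking expectations gives the claim on $\Omega$.

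Off $\Omega$, use $TH^2(\hat q,q)+R(\hat\lambda)\le C(|Y|+T)$. By Cauchy–Schwarz, this contributes $O(1)$. □

It remains to pass from the detector to the image. Extend $g=\hat f-f$ by zero, and put

$$\zeta=1+|Y|/T+R(\hat\lambda)/(T\alpha).$$

Lemma 5 gives $E\zeta\le C\log T$. Both the total variation of $\psi_a$ and $\|K\psi_a\|_\infty$ are at most $C\tau_a/\alpha$. So Lemma 3 gives

$$\|g(\cdot+z)-g\|_{L^1(\mathbb R^d)}\le C\zeta|z|,\qquad\|\hat q\|_\infty\le C\zeta.$$

In particular, $\|\hat q-q\|_2\le C\sqrt\zeta\,H(\hat q,q)$. Cauchy–Schwarz, Lemma 5, (24), (21) and (A2) then yield

$$E\|g\|_{H^{-\beta}}\le Ch^{\beta+1}\log^{3/2}T.$$

Let $g_i$ be the convolution of $g$ with a Gaussian density of width $2^{-i}h$, and put $\Gamma=\zeta h+h^{-\beta}\|g\|_{H^{-\beta}}$. Then $\|g_i-g\|_1\le C2^{-i}\Gamma$ and $\|g_i\|_2\le C2^{i\beta}\Gamma$. With $\vartheta=2-2/p$, Hölder's inequality gives

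$$\|g_{i+1}-g_i\|_p\le C\,2^{-i(1-\vartheta-\beta\vartheta)}\Gamma.$$

The condition on $p$ says that $\vartheta<1/(1+\beta)$, so these bounds are summable. On the unit cube, $\|g_0\|_p\le\|g_0\|_2\le C\Gamma$. Hence $E\|g\|_p\le CE\Gamma\le Ch\log^{3/2}T$, which is the upper bound.

The minimax lower bounds follow from Assouad's lemma [25] in the usual way. Take

$$f=\tfrac32+\varepsilon\sum_i\omega_i\,\phi\big((t-t_i)/r\big),\qquad\omega_i=\pm1,$$

where the bumps have disjoint supports and $\phi$ is smooth with vanishing moments up to order $\lceil\beta\rceil$. Changing one sign costs a Kullback–Leibler divergence of at most $CT\varepsilon^2r^{d+2\beta}$, with $\beta=0$ for direct data.

Choosing $r=T^{-1/(2\beta+2+d)}$, $\varepsilon=cr$ and of order $r^{-d}$ bumps keeps $f$ in $\mathcal F_1$. It gives $L^1$ risk at least $cr$ and squared Hellinger risk at least $cr^2$. For direct data, choosing $r=T^{-1/d}$, $\varepsilon=c$ and of order $r^{1-d}$ bumps gives squared Hellinger risk at least $cT^{-1/d}$. This proves the last claim of Theorem 5 and the lower bounds quoted after Theorem 4. □
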